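# A short proof that the minimum toll booth problem is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum toll booth problem asks for nonnegative tolls on as few arcs as possible that make a system optimal traffic flow a user equilibrium. The problem is known to be NP-hard with one origin-destination pair. This paper gives a short proof by a direct reduction from vertex cover. Every route of the constructed network has three arcs, the travel time functions are affine, and the unique system optimal flow utilizes every route. One direction of the reduction is an explicit toll formula, and the other compares two pairs of routes. An appendix adapts the construction to transfer hardness of approximation from the directed feedback vertex set problem.

**Keywords** Congestion pricing · Traffic equilibrium · NP-hardness · Vertex cover

## 1 Introduction

Drivers who minimize their own travel times generally do not minimize the total travel time in a congested network. Since Pigou [10], tolls have been the standard remedy. Because each tolled road needs a collection facility, it is natural to ask how few roads have to be tolled. Hearn and Ramana [6] posed this question as the minimum toll booth problem (MINTB).

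Bai et al. [1, Theorem 1] state that MINTB is NP-hard with one origin-destination pair (OD-pair). Their reduction, from a directed cut problem with two terminal pairs, treats a version in which the utilized routes are designated in the input. As explained at the end of Sect. 3, one step of that argument fails, although the theorem is true. Harks et al. [5] prove hardness when the flow to be induced is prescribed and need not be system optimal. They start from the length-bounded cut problem. Nickerl [8] treats the analogous problem for atomic users.

The closest work is that of Basu et al. [2], who give two proofs for one OD-pair, affine travel times and a system optimal flow. The first reduces from vertex cover and also shows that approximation within a factor below 1.1377 is NP-hard. It uses a gadget with four nodes and eight arcs per vertex, some utilized and some not. It needs a case analysis of where the tolls in a gadget can lie, as well as a check of the unutilized routes. The second shows weak NP-hardness when all arcs are utilized. It reduces from the partition problem and classifies the ways of balancing a six-arc gadget with two tolls.

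When all routes are utilized, MINTB is closely related to the problem of balancing the path lengths in an acyclic network by lengthening the fewest arcs. Boros et al. [3] show that this balancing problem is NP-hard. We have not compared their reduction with ours, and claim no novelty for our gadget in that setting.

The purpose of this paper is to prove the theorem of [1], for a system optimal flow, without any analysis of toll patterns. The idea is to take two routes that use the same first and last arcs, collectively, as two slower routes. Tolls on these shared arcs cancel, so one of the two faster routes must be tolled in the middle. This is exactly the constraint that an edge imposes on a vertex cover. The only result the proof imports is the NP-completeness of vertex cover [7].

Several ingredients are borrowed. The choice of vertex cover, and of two crossing arcs for each edge, follows [2]. Splitting each vertex into an arc goes back at least to Karp's reduction for feedback arc set [7]. Parallel copies that make an arc expensive to toll appear in [1]. These copies make our network quadratic in the size of the graph, whereas the one in [2] is linear.

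Section 2 states the problem, Sect. 3 proves the theorem, and Sect. 4 concludes. The Appendix, which the proof does not use, concerns approximation.

## 2 Problem formulation

Let $\mathcal G=(\mathcal N,\mathcal A)$ be a directed network, possibly with parallel arcs, with one OD-pair $(o,d)$ and demand $b$. A route is a path from $o$ to $d$. A feasible flow assigns nonnegative amounts with sum $b$ to the routes, and a route is *utilized* if its amount is positive. Write $v_a$ for the resulting flow on arc $a$ and $s_a(v_a)$ for the travel time on $a$. A feasible flow is *system optimal* if it minimizes the total travel time $\sum_a s_a(v_a)v_a$.

Fix a system optimal flow, with arc flows $\bar v$. Given tolls $\beta\ge 0$, the *generalized cost* of a route $r$ is $\sum_{a\in r}(s_a(\bar v_a)+\beta_a)$. The toll vector is *valid* if it makes the system optimal flow a user equilibrium, that is, if for some $\lambda$

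$$
\begin{aligned}
\sum_{a\in r}\bigl(s_a(\bar v_a)+\beta_a\bigr)&=\lambda &&\text{for every utilized route } r,\\
\sum_{a\in r}\bigl(s_a(\bar v_a)+\beta_a\bigr)&\ge\lambda &&\text{for every other route } r.
\end{aligned}
\tag{1}
$$

Arc $a$ has a *toll booth* if $\beta_a>0$.

**Minimum Toll Booth Problem (MINTB)** Given the network, the travel time functions, the demand and a system optimal flow, find a valid toll vector with the fewest toll booths.

The path-based problem MINTBP of [1] takes as input any fixed arc travel times and any designated set of utilized routes, and imposes (1). Hardness of MINTB on networks with polynomially many routes therefore implies hardness of MINTBP.

## 3 Computational complexity of MINTB

The reduction is from the following problem, which is NP-complete [7].

**Vertex Cover Problem (VC)** Given a simple undirected graph $H=(U,F)$ and an integer $k\ge0$, decide whether some set of at most $k$ vertices contains an endpoint of every edge.

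**Theorem 1** *MINTB with one OD-pair is NP-hard. This remains true when every route has three arcs, every travel time function is one of $0$, $2v$ and $v+2$, and the system optimal flow is unique and utilizes every route.*

*Proof* Given $H$ with $n\ge1$ vertices and $m$ edges, let $L=2n+2m+1$. The network (see Fig. 1) has nodes $o$ and $d$, two nodes $p_i$ and $q_i$ for each $i\in U$, and three kinds of arcs:

- *connector arcs* $(o,p_i)$ and $(q_i,d)$ for each $i\in U$, with travel time $0$;
- $L$ parallel *vertex arcs* $(p_i,q_i)$ for each $i\in U$, with travel time $2v$;
- *edge arcs* $(p_i,q_j)$ and $(p_j,q_i)$ for each $\{i,j\}\in F$, with travel time $v+2$.

Call the vertex and edge arcs *middle arcs*, and let the demand $b=nL+2m$ be their number. The construction takes polynomial time. We show that $H$ has a vertex cover of size at most $k$ if and only if some valid toll vector has fewer than $L(k+1)$ toll booths.

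```
          p_i ========= q_i
         /    \       /    \
        /       \   /       \
       o          X          d
        \       /   \       /
         \    /       \    /
          p_j ========= q_j
```

**Fig. 1** The arcs associated with an edge $\{i,j\}$, all directed from left to right. A double line stands for $L$ vertex arcs, and the crossing is not a node

*The system optimal flow.* Each route contains exactly one middle arc, and each middle arc lies on exactly one route. A feasible flow is thus a division of $b$ among the middle arcs. A vertex arc contributes $2v^2=2(v-1)^2+4v-2$ to the total travel time, and an edge arc contributes $v^2+2v=(v-1)^2+4v-1$. The terms $4v$ always sum to $4b$, so the unique optimum sends one unit along every route. At this flow, a route takes time 2 if it uses a vertex arc and time 3 if it uses an edge arc. By (1), nonnegative tolls are valid exactly when all routes have the same generalized cost.

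*From a cover to tolls.* Let $C$ be a vertex cover with $|C|\le k$. Put $x_i=1$ for $i\in C$ and $x_i=0$ otherwise. Charge

$$
1-x_i \ \text{ on } (o,p_i) \text{ and } (q_i,d),\qquad
2x_i \ \text{ on each } (p_i,q_i),\qquad
x_i+x_j-1 \ \text{ on each edge arc } (p_i,q_j).
$$

These tolls are nonnegative because $C$ is a cover. They are valid because every route costs 4:

$$
2+(1-x_i)+2x_i+(1-x_i)\;=\;4\;=\;3+(1-x_i)+(x_i+x_j-1)+(1-x_j).
$$

The number of toll booths is at most $L|C|+2n+2m<L(k+1)$.

*From tolls to a cover.* Consider a valid toll vector with fewer than $L(k+1)$ toll booths and common route cost $\lambda$. Let $C$ be the set of vertices all of whose $L$ vertex arcs are tolled. Then $|C|\le k$. Suppose that an edge $\{i,j\}$ has no endpoint in $C$, and choose untolled vertex arcs $(p_i,q_i)$ and $(p_j,q_j)$. The two routes through these arcs use the same four connector arcs as the two routes through $(p_i,q_j)$ and $(p_j,q_i)$. If $B$ is the total toll on these four connector arcs, then the first pair of routes gives $2\lambda=4+B$ and the second gives $2\lambda\ge 6+B$. This is impossible, so $C$ is a vertex cover. □

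All numbers in the construction are polynomially bounded, so the hardness is in the strong sense. Zero travel times are not essential: adding 1 to every travel time function adds 3 to the cost of every route, and changes neither the optimal flow nor the valid tolls.

The proof also applies if valid tolls are required to make $\bar v$ the *only* user equilibrium. Indeed, an equilibrium $w$ under tolls $\beta$ satisfies $(s(w)+\beta)^T(v-w)\ge0$ for all feasible $v$. If $w$ and $\bar v$ are both equilibria, adding their two inequalities gives $(s(w)-s(\bar v))^T(w-\bar v)\le0$. Travel times are strictly increasing on middle arcs and constant elsewhere. Hence $w$ and $\bar v$ agree on the middle arcs, and therefore everywhere.

Finally, we explain the difficulty with the argument in [1]. It starts from a directed graph with terminal pairs $(s_1,t_1)$ and $(s_2,t_2)$. It joins $o$ to both $s_1$ and $s_2$, and both $t_1$ and $t_2$ to $d$. All arcs have travel time zero, except for a designated utilized arc $(o,d)$ with travel time one. The argument asserts that unit tolls on a minimum set of arcs separating each terminal pair are valid. This overlooks routes that pass from $s_1$ to $t_2$, or from $s_2$ to $t_1$. For the graph with arcs $(s_1,t_1)$, $(s_2,t_2)$ and $(s_1,t_2)$, the first two arcs form a minimum separating set. Tolling them leaves a route $o,s_1,t_2,d$ of cost zero, which violates (1).

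## 4 Conclusions

MINTB is strongly NP-hard with one OD-pair and affine travel times, even when every route has three arcs and is utilized. Tolls on shared connector arcs cancel, so valid tolls must cover the edges of the given graph, and every cover yields valid tolls by a formula. The parallel arcs serve only to make the other toll booths negligible in the count.

## Appendix

A *feedback vertex set* of a loopless directed graph is a set of vertices that meets every directed cycle. Let DFVS be the problem of finding a smallest one. The construction of Sect. 3 extends to this problem.

**Theorem 2** *Fix $\alpha\ge1$ and $\epsilon>0$. If MINTB, on the one-OD-pair instances described in Theorem 1, has a polynomial-time $\alpha$-approximation algorithm, then DFVS has a polynomial-time $(\alpha+\epsilon)$-approximation algorithm.*

*Proof* Let $H=(U,F)$ have $n$ vertices and $m$ arcs, and let $\phi$ be the minimum size of a feedback vertex set. Acyclic graphs are easily recognized, so assume $\phi\ge1$. Build the network of Sect. 3 with $L=\lceil\alpha(2n+m)/\epsilon\rceil$, one edge arc $(p_i,q_j)$ for each $(i,j)\in F$, and demand $nL+m$. The computation of the system optimal flow is unchanged.

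Let $C^*$ be a minimum feedback vertex set. Choose $h_i\in\{1,\dots,n\}$ for $i\notin C^*$ so that $h_i<h_j$ on every arc $(i,j)$ of the acyclic graph $H-C^*$. Put $(y_i,z_i)=(h_i,\,n+1-h_i)$ for $i\notin C^*$, and $y_i=z_i=0$ for $i\in C^*$. Charge

- $y_i$ on $(o,p_i)$ and $z_i$ on $(q_i,d)$;
- $n+1-y_i-z_i$ on each vertex arc $(p_i,q_i)$;
- $n-y_i-z_j$ on each edge arc $(p_i,q_j)$.

The last toll equals $h_j-h_i-1\ge0$ if $i,j\notin C^*$. Otherwise it is nonnegative because one of $y_i,z_j$ is zero and the other is at most $n$. Every route costs $n+3$, and only the vertices of $C^*$ have tolled vertex arcs. So there are valid tolls with at most $L\phi+2n+m$ toll booths.

Now run the $\alpha$-approximation algorithm, and let $C$ be the set of vertices all of whose vertex arcs it tolls. Then

$$
|C|\le \alpha(L\phi+2n+m)/L\le\alpha\phi+\epsilon\le(\alpha+\epsilon)\phi .
$$

Suppose that a directed cycle of length $t$ avoids $C$. For each of its vertices take a route through an untolled vertex arc, and for each of its arcs take the route through the corresponding edge arc. The two families of $t$ routes use the same $2t$ connector arcs, with total toll $B$, say. The common route cost $\lambda$ then satisfies $2t+B=t\lambda\ge3t+B$, a contradiction. Hence $C$ is a feedback vertex set. □

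Replacing each edge by two opposite arcs turns vertex cover into a special case of DFVS. Dinur and Safra [4] prove that minimum vertex cover is NP-hard to approximate within any fixed factor below $10\sqrt5-21\approx1.36$. By Theorem 2, the same bound holds for MINTB with one OD-pair, affine travel times and all arcs utilized. Unless P = NP, this excludes a polynomial-time approximation scheme for that case, a possibility left open in [2]. A recent preprint [9] states that DFVS is NP-hard to approximate within every constant factor. Granting that result, Theorem 2 gives the same conclusion for these instances of MINTB.

## References

1. Bai, L., Hearn, D.W., Lawphongpanich, S.: A heuristic method for the minimum toll booth problem. J. Glob. Optim. **48**, 533–548 (2010)
2. Basu, S., Lianeas, T., Nikolova, E.: New complexity results and algorithms for the minimum tollbooth problem. In: Web and Internet Economics (WINE 2015), pp. 89–103. Springer (2015). arXiv:1509.07260
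3. Boros, E., Hammer, P.L., Hartmann, M.E., Shamir, R.: Balancing problems in acyclic networks. Discrete Appl. Math. **49**, 77–93 (1994)
4. Dinur, I., Safra, S.: On the hardness of approximating minimum vertex cover. Ann. Math. **162**, 439–485 (2005)
5. Harks, T., Schäfer, G., Sieg, M.: Computing optimal network tolls. Preprint 36-2008, Institute of Mathematics, Technische Universität Berlin (2008)
6. Hearn, D.W., Ramana, M.: Solving congestion toll pricing models. In: Marcotte, P., Nguyen, S. (eds.) Equilibrium and Advanced Transportation Modeling, pp. 109–124. Kluwer, Norwell (1998)
7. Karp, R.M.: Reducibility among combinatorial problems. In: Miller, R.E., Thatcher, J.W. (eds.) Complexity of Computer Computations, pp. 85–103. Plenum, New York (1972)
8. Nickerl, J.: The minimum tollbooth problem in atomic network congestion games with unsplittable flows. arXiv:1906.09865 (2019)
9. OpenAI: Constant-factor hardness of directed feedback vertex set. Preprint, github.com/openai/math (2026)
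10. Pigou, A.C.: The Economics of Welfare. Macmillan, London (1920)
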